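# DECOMPOSITION OF MAXIMAL MONOTONE INCLUSIONS AT THE ORACLE COST OF THE SEPARATE BLOCKS

Claude

*Autonomous unpublished manuscript*

We consider $m$ maximal monotone operators $T_i$ on $\mathbb R^{d_i}$, coupled by a linear subspace and accessible through oracles that return one point of the graph per call. Given bounds $M_i$ on a solution and on the oracle answers, and tolerances with $\sum_i\varepsilon_i=\varepsilon\le1$, we construct a deterministic bundle method that certifies an $\varepsilon$-solution after $O(d_i\log(2M_i/\varepsilon_i))$ calls to the $i$-th oracle, for all $i$ simultaneously. The bound for a block involves neither the coupling nor the other blocks. For normalized data and $\varepsilon\le1/(16\max_id_i)$, these budgets match, up to an absolute factor in each component, those that deterministic methods need to minimize $m$ unrelated convex functions. The master problems are semidefinite programs. We also treat operators whose domains have nonempty interior and are known through separation.

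## 1. Introduction

Let $T_i$ be a maximal monotone operator on $\mathbb R^{d_i}$, $i=1,\dots,m$, and let $L$ be a subspace of $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$. We study the following problem:

$$\text{Find } x\in L,\ v\in L^\perp \text{ such that } v_i\in T_i(x_i),\quad i=1,\dots,m. \tag{1}$$

This is Spingarn's format for decomposition [18]. The choice $L=\{(C_1\xi,\dots,C_m\xi)\}$ turns it into $0\in\sum_iC_i^\top T_i(C_i\xi)$, an inclusion of the kind dualized by Pennanen [15]. Separable convex programs and many saddle-point and equilibrium problems are of this form.

For a single operator, the bundle methods of [3] and [17] work with one element of $T(x)$ at each trial point. Sagastizábal and Solodov [17] proved linear convergence of the serious steps under an error bound, without bounding the number of null steps. They closed by conjecturing that the bundle approach could be joined with decomposition to give implementable algorithms. We address the quantitative question behind that conjecture. A cutting-plane method solves a problem in $\mathbb R^{d_i}$ with about $d_i\log(1/\varepsilon)$ evaluations. How many more evaluations of $T_i$ are needed when it is one block of a large system?

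The closest earlier results are the following.

- Cutting-plane methods with accuracy certificates [13], applied to the aggregate operator, call *every* oracle about $\dim L\cdot\log(1/\varepsilon)$ times.
- Splitting methods [18,8,6] and sliding methods [11] activate the components separately. Without further regularity, their convergence is sublinear.
- For convex minimization, Dong, Jiang, Lee, Padmanabhan and Ye [7] bound the *total* number of calls by $O(N\log(N/\varepsilon))$, where $N=\sum_id_i$. A weighted variant is used in [10]. These methods maintain inner and outer approximations of epigraphs, which a monotone operator does not have. Also, a bound on one weighted total permits some block to be called $m$ times more often than it would be on its own.

We show that the coupling costs only a constant factor, for every block at once. Under the boundedness assumptions of § 2, our method reaches accuracy $\varepsilon=\sum_i\varepsilon_i\le1$ with at most

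$$2+65(d_i+1)\ln\frac{30M_i^4}{\varepsilon_i^2} \tag{2}$$

calls to the $i$-th oracle, null steps included. No function values, smoothness or strong monotonicity are used. To our knowledge, even the resulting bound on the total is new for monotone operators, and the blockwise bound is new even for convex minimization.

The proof combines two ideas. First, we give each block one extra variable. This makes the monotonicity inequalities linear, and it reveals *before any oracle is called* which blocks are certain to return a cut. Second, we choose trial points by maximizing a weighted sum of mean radii of inscribed ellipsoids. We prove that each cut pays for multiplying the weight of its block by $1+\Omega(1/d_i)$, so no block can be cut often.

In § 2 we describe the oracles and the approximate solutions. The geometric argument is in § 3. The method and the main theorem are in § 4. Restricted domains are treated in § 5, and optimality in § 6.

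## 2. Oracles and approximate solutions

Norms are Euclidean unless indicated otherwise. We write $\operatorname{gph}T_i$ for the graph of $T_i$.

### 2.1. Oracles

The oracle of block $i$ receives $(u,w)\in\mathbb R^{d_i}\times\mathbb R^{d_i}$ and returns some

$$(x,v)\in\operatorname{gph}T_i\quad\text{with}\quad\langle x-u,v-w\rangle\le0. \tag{3}$$

We assume that numbers $M_i\ge R_i\ge1$ are known such that the following hold.

**(A1)** Problem (1) has a solution $(x^*,v^*)$ with $\|x_i^*\|,\|v_i^*\|\le R_i-1$ for all $i$.

**(A2)** If $\|u\|,\|w\|\le R_i$, the answer of oracle $i$ satisfies $\|x\|,\|v\|\le M_i$.

**Remark 2.1** Each block may use any of the following oracles.

- *Forward:* $x=u$, and $v$ is one element of $T_i(u)$. This is the oracle of [3,17]. Under their assumption that the domain is the whole space, $T_i$ is bounded on bounded sets, so some $M_i$ exists.
- *Inverse:* $v=w$, and $x$ is one element of $T_i^{-1}(w)$. This is the subproblem of Lagrangian relaxation. Some $M_i$ exists if $T_i$ is onto, for example if its domain is bounded.
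- *Resolvent:* $x+v=u+w$. By Minty's theorem such a graph point exists for every maximal monotone $T_i$. Comparison with $(x_i^*,v_i^*)$ shows that $M_i=5R_i$ is valid.

### 2.2. Enlargements and certificates

For $\delta\ge0$, the enlargement of [2] is defined by declaring $\hat v\in T_i^\delta(\hat x)$ when $\langle\hat x-x,\hat v-v\rangle\ge-\delta$ for all $(x,v)\in\operatorname{gph}T_i$. We call $(\hat x,\hat v)$ an *$\varepsilon$-solution* of (1) if there are $\delta_i\ge0$ with

$$\hat v_i\in T_i^{\delta_i}(\hat x_i),\qquad \operatorname{dist}(\hat x,L)+\operatorname{dist}(\hat v,L^\perp)\le\varepsilon,\qquad \langle\hat x,\hat v\rangle+\sum_i\delta_i\le\varepsilon. \tag{4}$$

The last expression plays the role of a duality gap. For $\varepsilon=0$, (4) is equivalent to (1). Define

$$U:=\{(u,w)\in L\times L^\perp\mid\|u_i\|,\|w_i\|\le R_i\text{ for all }i\}.$$

**Lemma 2.1** *Assume (A1). Suppose that each function $E_i(u_i,w_i)=\langle\hat x_i-u_i,\hat v_i-w_i\rangle+\delta_i$ is nonnegative on $\operatorname{gph}T_i$, and that $E:=\sum_iE_i\le\varepsilon$ on $U$. Then (4) holds.*

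**Proof.** Evaluating $E_i$ at the graph point with $u_i+w_i=\hat x_i+\hat v_i$ gives $\delta_i\ge0$. The inclusion in (4) then holds by definition. On $L\times L^\perp$,

$$E(u,w)=\langle\hat x,\hat v\rangle+\sum_i\delta_i-\langle u,\hat v\rangle-\langle\hat x,w\rangle.$$

Thus $E(0,0)\le\varepsilon$ is the last inequality in (4). If $p\in L$ and $q\in L^\perp$ have norm at most one, then $(x^*-p,v^*-q)\in U$. Hence

$$\langle p,\hat v\rangle+\langle\hat x,q\rangle\le\varepsilon-E(x^*,v^*)\le\varepsilon.$$

Maximizing over $p$ and $q$ gives the remaining inequality. ∎

## 3. Cutting several cones at once

This section does not involve monotone operators. Throughout, $\sigma:=1/32$.

### 3.1. Ellipsoids inscribed in a cone

Let $\mathcal A$ be a finite set of nonzero vectors in $\mathbb R^k$. A pair $(z,B)$, with $z\in\mathbb R^k$ and $B$ symmetric positive semidefinite, is *admissible* for $\mathcal A$ if

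$$\|Ba\|\le\langle a,z\rangle\quad\text{for all }a\in\mathcal A.$$

This means that the ellipsoid $\{z+B\xi\mid\|\xi\|\le1\}$ lies in the cone defined by the inequalities $\langle a,\cdot\rangle\ge0$. Its mean radius $\rho(B):=(\det B)^{1/k}$ is concave and positively homogeneous in $B$.

The next lemma says that a hyperplane through the origin cannot separate one nearly extremal ellipsoid from the center of another. It is a conic counterpart of the estimate behind the method of inscribed ellipsoids [19]. The change of coordinates in its proof is due to Lewis [12].

**Lemma 3.1** *Let $\omega>0$ and $\lambda_a\ge0$, $a\in\mathcal A$, satisfy*

$$\omega\rho(B)\le\sum_a\lambda_a\|Ba\|\quad\text{for all }B\succeq0, \tag{5}$$

*and put $h(z):=\sum_a\lambda_a\langle a,z\rangle$. Call an admissible pair $(z,B)$ tight if $B\succ0$ and $h(z)\le(1+\sigma/k)\,\omega\rho(B)$. Then:*

*(i) The vectors $a$ with $\lambda_a>0$ span $\mathbb R^k$.*

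*(ii) If $(z,B)$ and $(z',B')$ are tight, and $g\ne0$ satisfies $\|B'g\|\le\langle g,z'\rangle$, then $\langle g,z\rangle>0$.*

**Proof.** [(i)] Otherwise, choose $B$ of determinant one that is arbitrarily small on the span of these vectors. This contradicts (5).

[(ii)] By (i), $B\mapsto\sum_a\lambda_a\|Ba\|$ is a norm on all $k\times k$ matrices, and it depends only on $B^\top B$. Its minimum $\bar\omega\ge\omega$ over $|\det B|=1$ is therefore attained at some $B_0\succ0$. Put

$$b_a:=\frac{B_0a}{\|B_0a\|},\qquad c_a:=\frac{k\lambda_a\|B_0a\|}{\bar\omega},\qquad\zeta_0:=\sum_ac_ab_a.$$

Differentiating the norm along $e^{tH}B_0$ at $t=0$ shows that $\sum_ac_a\langle b_a,Hb_a\rangle=0$ whenever $\operatorname{tr}H=0$. Since $\sum_ac_a=k$, it follows that

$$\sum_ac_ab_ab_a^\top=I. \tag{6}$$

Let $(z,B)$ be tight. Multiplying either pair by a positive number changes neither the hypotheses nor the conclusion, so we may assume $\det B=1$. Define

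$$\zeta:=B_0^{-1}z,\qquad C:=(B_0^{-1}B^2B_0^{-1})^{1/2}.$$

Then $\det C=1$, and admissibility gives $s_a:=\langle b_a,\zeta\rangle-\|Cb_a\|\ge0$. By (6), tightness and the arithmetic-geometric mean inequality,

$$k\le\operatorname{tr}C\le\sum_ac_a\|Cb_a\|\le\sum_ac_a\langle b_a,\zeta\rangle=\frac{k\,h(z)}{\bar\omega}\le k+\sigma.$$

Consequently $\sum_ac_as_a\le\sigma$, and the eigenvalues $\gamma_j$ of $C$ satisfy $\sum_j(\gamma_j-1-\ln\gamma_j)\le\sigma$. Since $0.3-\ln1.3>\sigma$, every $\gamma_j$ is less than $1.3$. Using $\gamma-1-\ln\gamma\ge(\gamma-1)^2/(2\max\{1,\gamma\})$, we obtain for the Frobenius norm

$$\|C-I\|_F\le\sqrt{2.6\,\sigma}<0.3. \tag{7}$$

Next, (6) gives

$$\zeta-\zeta_0=\sum_ac_as_ab_a+\sum_ac_a(\|Cb_a\|-1)b_a.$$

The first sum has norm at most $\sigma$. By (6) and the Cauchy–Schwarz inequality, $\|\sum_ac_at_ab_a\|^2\le\sum_ac_at_a^2$ for any reals $t_a$. Since $\bigl|\|Cb_a\|-1\bigr|\le\|(C-I)b_a\|$, the second sum has norm at most $\|C-I\|_F$. Thus

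$$\|\zeta-\zeta_0\|\le\sigma+0.3. \tag{8}$$

The estimates (7) and (8) also hold for the pair $(\zeta',C')$ obtained from $(z',B')$. With $b:=B_0g$, the hypothesis on $g$ reads $\langle b,\zeta'\rangle\ge\|C'b\|$. Therefore

$$\langle g,z\rangle=\langle b,\zeta\rangle\ge\|C'b\|-\|b\|\,\|\zeta-\zeta'\|\ge(0.7-0.6-2\sigma)\|b\|>0.\qquad∎$$

### 3.2. The master problem

Let $S\subset\mathbb R^{k_1}\times\dots\times\mathbb R^{k_m}$ be compact and convex, and suppose that the first coordinate of each $z_i$ equals one on $S$. For each $i$, let $\mathcal A_i$ be a finite set of nonzero vectors spanning $\mathbb R^{k_i}$, and let $\omega_i>0$. Consider the convex program

$$\Psi:=\max\Big\{\sum_i\omega_i\rho(B_i)\ \Big|\ z\in S,\ (z_i,B_i)\text{ admissible for }\mathcal A_i\text{ for all }i\Big\}. \tag{9}$$

Its feasible set is compact. As in the hybrid proximal methods discussed in [17], we allow a relative error. A feasible point is *acceptable* if all $B_i\succ0$ and

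$$\Psi-\sum_i\omega_i\rho(B_i)\le\sigma\min_i\frac{\omega_i\rho(B_i)}{k_i}. \tag{10}$$

**Theorem 3.1** *Suppose that some $z^\circ\in S$ satisfies $\langle a,z_i^\circ\rangle>0$ for all $i$ and all $a\in\mathcal A_i$. Then:*

*(i) Every maximizer of (9) is acceptable.*

*(ii) Let $(z,B)$ be acceptable, and let $I\subset\{1,\dots,m\}$. For each $i\in I$, add to $\mathcal A_i$ a vector $g_i\ne0$ with $\langle g_i,z_i\rangle\le0$, and multiply $\omega_i$ by $1+\sigma/k_i$. Every feasible point of the new problem has objective value at most $\Psi$.*

**Proof.** The point $(z^\circ,0)$ satisfies the admissibility constraints strictly. Hence there are Lagrange multipliers $\lambda_{i,a}\ge0$ such that

$$\sum_i\Big(\omega_i\rho(B_i)+\sum_{a\in\mathcal A_i}\lambda_{i,a}\bigl(\langle a,z_i\rangle-\|B_ia\|\bigr)\Big)\le\Psi$$

for all $z\in S$ and all $B_i\succeq0$. Scaling one $B_i$ to infinity shows that (5) holds in each block. Let $h_i$ be the corresponding linear function. Taking all $B_i=0$ gives

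$$\sum_ih_i(z_i)\le\Psi\quad\text{for all }z\in S. \tag{11}$$

By (5), every feasible point also satisfies

$$\omega_i\rho(B_i)\le h_i(z_i)\quad\text{for all }i. \tag{12}$$

[(i)] At a maximizer, (11) forces equality in (12). The terms of $h_i(z_i)$ are nonnegative. They cannot all vanish, by Lemma 3.1(i) and $z_i\ne0$. So $B_i\succ0$, and (10) is trivial.

[(ii)] By (11), (12) and (10),

$$h_i(z_i)-\omega_i\rho(B_i)\le\Psi-\sum_j\omega_j\rho(B_j)\le\frac{\sigma}{k_i}\,\omega_i\rho(B_i).$$

Thus every $(z_i,B_i)$ is tight. Let $(z',B')$ be feasible for the new problem, whose weights we denote by $\omega_i^+$. We claim that $\omega_i^+\rho(B_i')\le h_i(z_i')$ for all $i$.

For $i\notin I$, this is (12). If the claim failed for some $i\in I$, then $(z_i',B_i')$ would be tight. As $\|B_i'g_i\|\le\langle g_i,z_i'\rangle$, Lemma 3.1(ii) would give $\langle g_i,z_i\rangle>0$, a contradiction. Summing the claim over $i$ and using (11) completes the proof. ∎

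## 4. A bundle method with separate budgets

Block $i$ keeps a bundle $\Delta_i\subset\operatorname{gph}T_i$ of oracle answers. It defines the polyhedral model

$$\varphi_i(u,w):=\max_{(x,v)\in\Delta_i}\{\langle x,w\rangle+\langle u,v\rangle-\langle x,v\rangle\},$$

which is the Fitzpatrick function [9] of $\Delta_i$. Put $k_i:=2d_i+2$, and associate with each answer the vector

$$a(x,v):=(\langle x,v\rangle,\,-v,\,-x,\,1)\in\mathbb R^{k_i}.$$

For $z=(1,u,w,\tau)$ we have

$$\langle a(x,v),z\rangle=\langle x-u,v-w\rangle+\tau-\langle u,w\rangle. \tag{13}$$

The minimum of (13) over $\Delta_i$ is $\tau-\varphi_i(u,w)$. We use (9) with

$$S:=\Big\{z\ \Big|\ z_i=(1,u_i,w_i,\tau_i),\ (u,w)\in U,\ |\tau_i|\le4M_i^2,\ \sum_i\tau_i\le0\Big\},$$

$$\mathcal A_i:=\{a(x,v)\mid(x,v)\in\Delta_i\}\cup\{5M_i^2e_1\pm e_j\mid j=2,\dots,k_i\},$$

where $e_1,\dots,e_{k_i}$ is the standard basis.

**Algorithm 4.1 Decomposed Bundle Method (DBM)**

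Choose $\varepsilon_i>0$ with $\varepsilon:=\sum_i\varepsilon_i\le1$. Call each oracle at $(0,0)$, let $\Delta_i$ consist of the answer, and set $\omega_i:=\varepsilon_i/(5M_i^2)$.

**Stopping test.** If $\min_{(u,w)\in U}\sum_i\varphi_i(u_i,w_i)\ge-\varepsilon$, go to **Aggregation**.

**Master step.** Compute an acceptable point of (9), with $z_i=(1,u_i,w_i,\tau_i)$.

**Selection.** Choose a nonempty set $I$ of indices satisfying $\tau_i\le\langle u_i,w_i\rangle$.

**Oracle step.** For each $i\in I$, call oracle $i$ at $(u_i,w_i)$, add the answer to $\Delta_i$, and multiply $\omega_i$ by $1+\sigma/k_i$. Return to **Stopping test**.

**Aggregation.** Write $\Delta_i=\{(x_{ij},v_{ij})\}_j$. Find $\alpha_{ij}\ge0$ with $\sum_j\alpha_{ij}=1$ for each $i$, such that

$$\sum_{i,j}\alpha_{ij}\langle x_{ij}-u_i,v_{ij}-w_i\rangle\le\varepsilon\quad\text{for all }(u,w)\in U. \tag{14}$$

Output $\hat x_i:=\sum_j\alpha_{ij}x_{ij}$ and $\hat v_i:=\sum_j\alpha_{ij}v_{ij}$. ∎

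**Remark 4.1** The selection is always possible, because $\sum_i\tau_i\le0=\sum_i\langle u_i,w_i\rangle$. It requires no oracle call. The calls within one oracle step can be made in parallel.

**Remark 4.2** Since $\langle u,w\rangle=0$ on $U$, the left side of (14) is affine in $(u,w)$ there. Its minimum over $\alpha$ is $-\sum_i\varphi_i(u_i,w_i)$. By the minimax theorem, the required weights exist whenever the stopping test holds. They are multipliers of the second-order cone program in that test. Problem (9) can be written as a semidefinite program, because the hypograph of $\rho$ is semidefinite representable [1].

**Remark 4.3** Projective splitting [8,6] uses the *sum* of the monotonicity inequalities as a cut on $L\times L^\perp$. The variables $\tau_i$ allow DBM to keep these inequalities separately. Increasing the weight of an offending block is in the spirit of Clarkson's reweighting [5], and the aggregation is the transportation formula of [4].

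We now prove the main result.

**Theorem 4.1** *Let the $T_i$ be maximal monotone, with oracles satisfying (3), and assume (A1) and (A2). Then:*

*(i) DBM is well-defined and terminates. For every $i$, the number of calls to oracle $i$ is at most (2).*

*(ii) The output is an $\varepsilon$-solution of (1).*

*(iii) If $T_i=\partial f_i$ for closed proper convex functions $f_i$, then also $\sum_if_i(\hat x_i)\le\min_{x\in L}\sum_if_i(x_i)+\varepsilon$.*

**Proof.** [(i)] Let $(z,B)$ be feasible in (9). Adding the constraints for $5M_i^2e_1+e_j$ and $5M_i^2e_1-e_j$ and using the triangle inequality gives $\|B_ie_1\|\le1$ and $\|B_ie_j\|\le5M_i^2$. By Hadamard's inequality, $\rho(B_i)\le5M_i^2$. With the initial weights, therefore, $\Psi\le\sum_i\varepsilon_i\le1$.

Consider an iteration at which the stopping test fails, and take $(u,w)\in U$ with $\sum_i\varphi_i(u_i,w_i)<-\varepsilon$. Set

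$$z_i^\circ:=\bigl(1,u_i,w_i,\varphi_i(u_i,w_i)+\varepsilon_i\bigr),\qquad\eta_i:=\frac{\varepsilon_i}{6M_i^2}.$$

By (A2), $|\varphi_i(u_i,w_i)|\le3M_i^2$, so $z^\circ\in S$. Every bundle vector $a=a(x,v)$ satisfies $\langle a,z_i^\circ\rangle\ge\varepsilon_i$ and $\|a\|\le2M_i^2$. The other vectors of $\mathcal A_i$ satisfy $\langle a,z_i^\circ\rangle\ge M_i^2\ge\varepsilon_i$ and $\|a\|\le6M_i^2$. Hence the ball of radius $\eta_i$ about $z_i^\circ$ defines an admissible pair. In particular, Theorem 3.1 applies, an acceptable point exists, and

$$\sum_i\omega_i\eta_i\le\Psi. \tag{15}$$

Let $z$ be the point computed in the master step. For $i\in I$, relations (3) and (13) and the selection rule show that the answer satisfies $\langle a(x,v),z_i\rangle\le0$. By Theorem 3.1(ii), the oracle step does not increase $\Psi$. Thus $\Psi\le1$ at every iteration where the test fails.

Suppose that $\omega_i$ has been increased $q_i$ times before such an iteration. Then (15) gives

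$$\Big(1+\frac1{32k_i}\Big)^{q_i}\frac{\varepsilon_i^2}{30M_i^4}\le1.$$

Since $\ln(1+1/t)\ge1/(t+1)$ and $32k_i+1\le65(d_i+1)$,

$$q_i\le65(d_i+1)\ln\frac{30M_i^4}{\varepsilon_i^2}.$$

Adding the initial call and a possible call in the current iteration gives (2). Each iteration makes at least one call, so the method terminates.

[(ii)] Put $\delta_i:=\sum_j\alpha_{ij}\langle x_{ij},v_{ij}\rangle-\langle\hat x_i,\hat v_i\rangle$. Then

$$\sum_j\alpha_{ij}\langle x_{ij}-u_i,v_{ij}-w_i\rangle=\langle\hat x_i-u_i,\hat v_i-w_i\rangle+\delta_i.$$

The left side is nonnegative on $\operatorname{gph}T_i$ by monotonicity. Now apply (14) and Lemma 2.1.

[(iii)] The point $x^*$ minimizes $\sum_if_i$ on $L$. By convexity and (14) at $(x^*,0)\in U$,

$$\sum_i\bigl(f_i(\hat x_i)-f_i(x_i^*)\bigr)\le\sum_{i,j}\alpha_{ij}\langle v_{ij},x_{ij}-x_i^*\rangle\le\varepsilon.\qquad∎$$

**Remark 4.4** Criterion (10) requires only polynomially many digits of accuracy. In the notation of Lemma 3.1, with the block index omitted, (11) gives

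$$1\ge h(z^\circ)\ge\eta\sum_a\lambda_a\|a\|\ge\frac{\eta\omega}{k}\operatorname{tr}B_0^{-1}.$$

As $\det B_0=1$, we get $\|B_0\|\le(k/\eta\omega)^{k-1}$. For any feasible $z$, (6) and $\|z\|\ge1$ yield $h(z)\ge(\omega/k)\|B_0^{-1}z\|\ge(\eta\omega/k)^k$. By (11) and (12), every feasible point with optimality gap at most $\min_i(\eta_i\omega_i/k_i)^{k_i}/(64k_i)$ is therefore acceptable. Here $\eta_i\omega_i\ge\varepsilon_i^2/(30M_i^4)$.

We next return to the error bound used in [17]. Let $T:=T_1\times\dots\times T_m$, let $Z$ be the solution set of (1), and put $r(x,v):=\operatorname{dist}((x,v),L\times L^\perp)$. Suppose that, for some $\Lambda,\beta>0$,

$$v\in T(x),\ r(x,v)\le\beta\quad\Longrightarrow\quad\operatorname{dist}((x,v),Z)\le\Lambda\,r(x,v). \tag{16}$$

When $m=1$ and $L$ is the whole space, this is equivalent to condition (7) of [17].

**Corollary 4.1** *Assume the hypotheses of Theorem 4.1 and (16), and put $\bar M:=(\sum_iM_i^2)^{1/2}$. If $3\sqrt{\bar M\varepsilon}\le\beta$, the output of DBM satisfies*

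$$\operatorname{dist}((\hat x,\hat v),Z)\le(2+3\Lambda)\sqrt{\bar M\varepsilon}.$$

*Hence a distance $t\le\min\{1,\beta\}$ can be reached with $O\bigl(d_i\log(m\bar M(2+\Lambda)/t)\bigr)$ calls to oracle $i$, for all $i$.*

**Proof.** We have $\|\hat x\|,\|\hat v\|\le\bar M$. Splitting the inner product along $L$ and $L^\perp$ and using (4) gives $|\langle\hat x,\hat v\rangle|\le\bar M\varepsilon$. Thus $\sum_i\delta_i\le2\bar M\varepsilon$.

Take $(x,v)\in\operatorname{gph}T$ with $x+v=\hat x+\hat v$. The definition of the enlargement gives $\|x-\hat x\|^2=\|v-\hat v\|^2\le\sum_i\delta_i$. So $(x,v)$ lies within $2\sqrt{\bar M\varepsilon}$ of $(\hat x,\hat v)$, and $r(x,v)\le3\sqrt{\bar M\varepsilon}$. Now apply (16). For the last assertion, take $\varepsilon_i=t^2/(9m\bar M(1+\Lambda)^2)$. ∎

## 5. Operators with restricted domain

Forward oracles were confined in [17] to operators defined everywhere. We now allow the oracle, called at $y$, to return either some $v\in T_i(y)$ or a vector $\nu\ne0$ such that

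$$\langle\nu,x-y\rangle\le0\quad\text{for all }x\in\operatorname{dom}T_i.$$

The answers $v$ need not be bounded. We assume that a number $M\ge2$ is known such that the following hold.

**(B1)** Assumption (A1) holds with $R_i=M$.

**(B2)** For each $i$, one point of $\operatorname{gph}T_i$ is given, with both components of norm at most $M$.

**(B3)** Each $\operatorname{dom}T_i$ contains a closed ball of radius $1/M$ on which $\|x\|\le M$ and $\|v\|\le M$ for $v\in T_i(x)$.

The center $o_i$ of this ball need not be known, and $(o_1,\dots,o_m)$ need not lie in $L$.

Put $\theta:=\varepsilon/(8mM^2)$ and $\Gamma:=4mM^2$. We modify DBM as follows.

- Start from the points in (B2), with $\omega_i=1$. Replace the vectors $5M_i^2e_1\pm e_j$ by $2\Gamma e_1\pm e_j$.
- If a call at $y$ returns $\nu$, add $(\langle\nu,y\rangle,-\nu,0,0)$ to $\mathcal A_i$, and add the constraint $\langle\nu,u_i-y\rangle\le0$ to the minimization in the stopping test. Increase $\omega_i$ after either kind of answer.
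- Let $S$ consist of the points with $z_i=(1,u_i+p_i,w_i,\tau_i)$, where $(u,w)\in U$, $\|p_i\|\le\theta M$, $|\tau_i|\le\Gamma$ and $\sum_i\tau_i\le-\varepsilon/4$. The selection and the oracle calls use $u_i+p_i$ in place of $u_i$.
- Aggregate as in (17) below.

**Theorem 5.1** *Assume (B1)–(B3), and let $0<\varepsilon\le1$. The modified method finds an $\varepsilon$-solution of (1) with at most $1+65(d_i+1)\ln(192m^3M^6/\varepsilon)$ calls to oracle $i$, for every $i$.*

**Proof.** On $S$ we have $\langle u+p,w\rangle\ge-m\theta M^2=-\varepsilon/8>\sum_i\tau_i$, so the selection is possible. Either kind of answer gives a nonzero vector $a$ with $\langle a,z_i\rangle\le0$. As before, $\rho(B_i)\le2\Gamma$, so initially $\Psi\le2m\Gamma$.

Put $\bar z_i:=(1,o_i,0,4M^2)$. We claim that every vector $a$ coming from an answer or from (B2) satisfies $\langle a,\bar z_i\rangle\ge\|a\|/(3M^2)$. All the points $y$ involved have $\|y\|\le2M$.

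If $0\ne v\in T_i(y)$, monotonicity between $y$ and $o_i+v/(M\|v\|)$ gives $\langle v,y-o_i\rangle\ge\|v\|/M-3M^2$. This inequality is trivial for $v=0$. Hence $\langle a,\bar z_i\rangle\ge(\|v\|+1)/M$, while $\|a\|\le3M(\|v\|+1)$. For a separating vector, $\langle a,\bar z_i\rangle=\langle\nu,y-o_i\rangle\ge\|\nu\|/M$, while $\|a\|\le3M\|\nu\|$. The claim follows.

Suppose that the stopping test fails, as witnessed by $(u,w)$. By (B2), each $\varphi_i(u_i,w_i)$ is at least $-3M^2$. Their sum is negative, so each is at most $3mM^2$. Put

$$z_i^\circ:=(1-\theta)\bigl(1,u_i,w_i,\varphi_i(u_i,w_i)\bigr)+\theta\bar z_i.$$

The last coordinates sum to at most $-(1-\theta)\varepsilon+\varepsilon/2\le-\varepsilon/4$, so $z^\circ\in S$. By the claim, $\langle a,z_i^\circ\rangle\ge\theta\|a\|/(3M^2)$ for all stored vectors. The same holds for $2\Gamma e_1\pm e_j$, whose norms are at most $3\Gamma$ and whose products with $z_i^\circ$ are at least $\Gamma$. As in Theorem 4.1, it follows that

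$$(1+\sigma/k_i)^{q_i}\le2m\Gamma\cdot\frac{3M^2}{\theta}=\frac{192m^3M^6}{\varepsilon}.$$

This proves termination and the bound on the calls.

The solution $(x^*,v^*)$ lies in the relative interior of $U$ and satisfies the added affine constraints. These constraints therefore have multipliers $\gamma_{il}\ge0$ [16, Theorem 28.2]. At termination, the minimax theorem gives convex weights $\alpha_{ij}$ for which the functions

$$E_i(u_i,w_i):=\sum_j\alpha_{ij}\langle x_{ij}-u_i,v_{ij}-w_i\rangle+\sum_l\gamma_{il}\langle\nu_{il},y_{il}-u_i\rangle$$

have sum at most $\varepsilon$ on $U$. Each $E_i$ is nonnegative on $\operatorname{gph}T_i$. It has the form required in Lemma 2.1, with

$$\hat x_i=\sum_j\alpha_{ij}x_{ij},\qquad\hat v_i=\sum_j\alpha_{ij}v_{ij}+\sum_l\gamma_{il}\nu_{il},\qquad\delta_i=E_i(0,0)-\langle\hat x_i,\hat v_i\rangle. \tag{17}$$

That lemma completes the proof. ∎

## 6. Optimality of the budgets

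We compare DBM with methods for a much easier task. In the *uncoupled problem*, $L$ is the whole space and $T_i=\partial f_i$, where each $f_i$ is convex, 1-Lipschitz and has a minimizer in the unit ball. The oracle returns a function value as well as a subgradient. The next result applies the classical resisting oracle of Nemirovski and Yudin [14] to each block. We include the proof to obtain the exact form we need.

**Lemma 6.1** *For every deterministic method that calls oracle $i$ at most $n_i$ times, $i=1,\dots,m$, there is an uncoupled problem on which its output satisfies*

$$\sum_i\bigl(f_i(\hat x_i)-\min f_i\bigr)\ge\sum_i\frac{64^{-n_i/d_i}}{4\sqrt{d_i}}.$$

**Proof.** We answer each block independently and omit its index. Regard the output as one more query. Divide the queries into phases $p=0,\dots,P:=\lfloor n/d\rfloor$ of $d$ queries each, adding dummy queries at the end if necessary.

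Put $r_p:=8^{-p}/\sqrt d$ and $c^0:=0$. At a query $x$ of phase $p$, choose a coordinate $j$ maximizing $|x_j-c_j^p|$ among those not yet used in this phase. Fix $s_j^p\in\{-1,1\}$ with $s_j^p(x_j-c_j^p)\ge0$. After the phase, put $c^{p+1}:=c^p-r_ps^p/2$. Define

$$g_p(x):=\max\Big\{\max_js_j^p(x_j-c_j^p),\ \|x-c^p\|_\infty-r_p\Big\},$$

$$F_{P+1}(x):=\|x-c^{P+1}\|_\infty,\qquad F_p:=\max\{g_p,\ F_{p+1}/8-r_p/4\},\qquad f:=F_0.$$

The function $f$ is a maximum of affine functions and is 1-Lipschitz. Downward induction gives $F_p(x)\le\|x-c^p\|_\infty$. Thus, at a query $x$ of phase $p$,

$$F_{p+1}(x)/8-r_p/4<\max\{0,\|x-c^p\|_\infty-r_p\}\le g_p(x).$$

So $F_p(x)=g_p(x)\ge0$. By the choice of $j$, the signs not yet fixed cannot affect $g_p(x)$. Hence $f(x)$ is attained by an affine piece that is already determined, and the oracle answers with that piece.

Let $\bar x:=c^{P+1}$. Since $g_p(c^{p+1})=-r_p/2$ and $\|\bar x-c^{p+1}\|_\infty\le r_p/8$, we have $g_p(\bar x)\le-3r_p/8$. Downward induction now gives

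$$F_p(\bar x)=F_{p+1}(\bar x)/8-r_p/4\in[-r_p,-r_p/4],\qquad p\le P.$$

Therefore every query $x$ of phase $p$ satisfies

$$f(x)-f(\bar x)\ge8^{-p}\bigl(F_p(x)-F_p(\bar x)\bigr)\ge\frac{64^{-p}}{4\sqrt d}.$$

This applies to the output, with $p\le n/d$. Finally, $f\ge\|\cdot\|_\infty-r_0$ and $f(\bar x)<0$, so $f$ has a minimizer in the unit ball. ∎

**Theorem 6.1** *Let $0<\varepsilon\le1/(16\max_id_i)$. Suppose that some deterministic method solves every uncoupled problem to objective accuracy $\varepsilon$ with at most $n_i$ calls to oracle $i$, $i=1,\dots,m$. Then, with suitable tolerances, DBM finds an $\varepsilon$-solution of every problem (1) satisfying (A1) and (A2) with $R_i=M_i=2$, using at most $5000\,n_i$ calls to oracle $i$, for every $i$.*

**Proof.** Put $t_i:=64^{n_i/d_i}$ and $\varepsilon_i:=1/(4t_i\sqrt{d_i})$. By Lemma 6.1, $\sum_i\varepsilon_i\le\varepsilon$. In particular $t_i\ge4\sqrt{d_i}\ge4$, so $n_i\ge1$ and $1/\varepsilon_i\le t_i^2$. With these tolerances, (2) is at most

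$$2+130\,d_i\ln(480\,t_i^4)\le2+130\,d_i\cdot8.5\ln t_i\le5000\,n_i.\qquad∎$$

**Remark 6.1** With equal tolerances $\varepsilon_i=\varepsilon/m$, the bound (2) contains a term $d_i\log m$. Such a term is present without any coupling. For equal dimensions $d$ and equal budgets $n$, Lemma 6.1 requires $n\ge d\log_{64}\bigl(m/(4\varepsilon\sqrt d)\bigr)$.

## 7. Concluding Remarks

Under the stated boundedness assumptions, bundles of single graph points suffice to decompose a maximal monotone inclusion. Each block needs only as many evaluations, in order of magnitude, as a cutting-plane method would spend on it alone. This gives a quantitative affirmative answer to the decomposition conjecture of [17] as far as oracle calls are concerned.

Two limitations remain. We have counted evaluations of the operators, and each iteration also solves a semidefinite program, so the method is of interest mainly when evaluations are expensive. Moreover, although the selected blocks can work in parallel, our only bound on the number of iterations is the sum of the budgets (2). We make no claim about the optimal number of parallel rounds.
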